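# Double counting of jumps by a spline detector with BIC-selected knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constant spline procedure of Ma and Yang (2011) selects the number of equally spaced knots by BIC and reports a jump at every knot where the fit changes significantly. We ask how many times it reports each true jump, under a uniform design and sub-Gaussian errors. If the jump locations have a joint density, a lone jump is reported twice with limiting probability approximately 0.061. This constant is an explicit integral and does not depend on the jump size, the noise level, the smooth part of the regression function or the significance level. If there are two or more jumps, all are reported twice with probability tending to one. For a lone jump at a fixed irrational location, double counting vanishes when a continued fraction constant of the location is below 4/3, and recurs along a subsequence of sample sizes when it is above 4/3.

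**Keywords:** B spline; BIC; continued fraction; jump points; knots; nonparametric regression; random lattice

**AMS Subject Classification:** 62G08; 62G20; 11K60

## 1. Introduction

A jump detector is expected to say how many jumps there are, and not only that one exists. We study this question for i.i.d. copies $\{(X_i,Y_i,\varepsilon_i)\}_{i=1}^n$ of $(X,Y,\varepsilon)$, where
$$Y=m(X)+\sigma\varepsilon,\qquad m(x)=m_0(x)+\sum_{l=1}^k c_lI(x\ge\tau_l),\tag{1}$$
$m_0$ is Lipschitz and the errors are unobserved.

Kernel and local polynomial detectors were developed by Müller (1992), Wu and Chu (1993) and Qiu and Yandell (1998). Consistent estimators of the number of jumps include those of Yao (1988) and Boysen et al. (2009) for step functions, and of Qiu (1994) and Xia and Qiu (2015) for piecewise smooth curves. See Grønneberg, Hermansen, and Hjort (2026) for recent information criteria and Pein and Shah (2021) for failures of cross-validation. In these methods a fitted jump may be placed essentially anywhere.

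Ma and Yang (2011) instead fit a spline on $q$ equal subintervals. They derived the null distribution of its largest increment. To locate jumps, they chose $q$ by BIC and listed the significant increments. Distribution theory in the presence of jumps was left open, and we know of no analysis of this second stage.

A jump inside a subinterval affects the increments at both of its ends, so it may be listed twice. BIC works against this, because it favours values of $q$ for which $q\tau_l$ is nearly an integer. We show that for one jump the two effects are of exactly the same order. After BIC has aligned the knots, the standardised increment at the wrong end is of order $(\log n)^{1/2}$, as is the critical value. The jump size and the noise level cancel from their ratio, which leaves a universal probability of double counting. For two or more jumps with a joint density, the alignment is not accurate enough.

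Diophantine approximation has appeared in statistics in Hall and Raimondo (1997) and Johnstone and Raimondo (2004), where it comes from the sampling grid or the blurring operator. Here it comes from model selection. We use the random lattice methods of Elkies and McMullen (2004) and Marklof and Strömbergsson (2010); see also Marklof (2023) on smallest denominators. Elkies and McMullen computed the probability that a random affine lattice misses a triangle. Our problem requires in addition the place at which a growing triangle first meets the lattice.

Section 2 states the results, Section 3 draws consequences for the use of the detector and Section 4 gives examples. Proofs are in the Appendices.

## 2. Main results

For an integer $q=N+1$, let $\bar Y_j$ be the mean response on the cell $[j/q,(j+1)/q)$, $0\le j\le N$. These means form the least squares constant spline. Denote its residual sum of squares by $\mathrm{RSS}_q$, put $\hat\sigma_q^2=\mathrm{RSS}_q/(n-q)$, and let $\hat q$ minimise
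$$\mathrm{IC}(q)=\log\hat\sigma_q^2+\lambda_nq/n,\qquad q_n\le q\le q_n'.\tag{2}$$
With $q=\hat q$, the knot $j/q$, $1\le j\le N$, is *reported* if
$$\hat\delta_j=\frac{|\bar Y_j-\bar Y_{j-1}|}{(2\hat\sigma_q^2q/n)^{1/2}}>\zeta_N,\tag{3}$$
where $\zeta_N$ is the level $\alpha_n$ critical value of Ma and Yang (2011),
$$\zeta_N=(2\log N)^{1/2}-\frac{\log\{-\frac12\log(1-\alpha_n)\}+\frac12(\log\log N+\log4\pi)}{(2\log N)^{1/2}}.$$
Let $\hat k$ be the number of reported knots. Let $K_l\in\{0,1,2\}$ be the number of reported knots among the two ends of the cell containing $\tau_l$. We make the following assumptions.

(A1) The function $m_0$ is Lipschitz, $\sigma>0$, $k\ge1$, all $c_l\neq0$, and $0<\tau_1<\dots<\tau_k<1$. None of these depends on $n$.

(A2) The tuning constants satisfy:

* (a) $q_n=n^{\gamma+o(1)}$ with $1/3\le\gamma<1/2$, $n^{1/3}=O(q_n)$, and $1<\liminf q_n'/q_n\le\limsup q_n'/q_n<\infty$.
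* (b) $1\le\lambda_n=n^{o(1)}$, $\lambda_nq_n^3/n\to\infty$ and $\lambda_n/\log n\to\kappa\in[0,\infty]$.
* (c) $\alpha_n\le1/2$ and $\log(1/\alpha_n)=o(\log n)$.

(A3) $X$ is uniform on $[0,1]$.

(A4) $E(\varepsilon|X)=0$, $E(\varepsilon^2|X)=1$ and $E\{\exp(\varepsilon^2/C_0)|X\}\le2$ for a constant $C_0>0$.

For large $n$, the *published tuning* of Ma and Yang is
$$q_n=[4n^{1/3}]+5,\qquad q_n'=[10n^{1/3}]+1,\qquad\lambda_n=\log n,$$
where $[\cdot]$ is the integer part. It satisfies (A2)(a) and (b) with $\gamma=1/3$ and $\kappa=1$. Condition (c) allows a fixed level.

Let $\Lambda$ be a planar lattice of covolume one, drawn from the Haar probability measure. Let $\mathcal L$ be its translate by a uniform point of $\mathbb R^2/\Lambda$. Define
$$(U,V)=\operatorname{argmin}\{u+|v|:(u,v)\in\mathcal L,\ u\ge0\},\qquad R_n=\frac{|c_1|}{\sigma}\Big(\frac{n}{\lambda_nq_n}\Big)^{1/2}.\tag{4}$$
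By (A2), $R_n\to\infty$ and $R_n=o(q_n)$.

**Theorem 2.1** *Assume* (A1)–(A4). *Let $(\tau_1,\dots,\tau_k)$ have a Lebesgue density and be independent of the design and the errors.*

(i) *If $k=1$ and $\hat t$ is the selected knot nearest to $\tau_1$, then*
$$\big((\hat q-q_n)/R_n,\ R_n\hat q(\tau_1-\hat t)\big)\to_d(U,V).$$
*Moreover, $P(K_1=0)\to0$ and $P(K_1=2)\to P(V^2>4\gamma/\kappa)$. This limit is $0$ for $\kappa=0$, is $1$ for $\kappa=\infty$, and otherwise lies strictly between them.*

(ii) *If $k\ge2$, then $P(K_1=\dots=K_k=2)\to1$ for every $\kappa$.*

(iii) *If also $\log(1/\alpha_n)/(\log n)^{1/2}\to\infty$, then $P(\hat k=K_1+\dots+K_k)\to1$.*

Thus the order $\log n$ of the BIC penalty is critical for one jump, for every $\gamma$ in (A2). A slowly vanishing level removes the ordinary false alarms but leaves the duplicates. The next result gives their probability.

For $b\ge1$, put $r=\{(b^2+4b)^{1/2}-b\}/2$, and for $b>4$ put $d=(b^2-4b)^{1/2}$. Define
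$$\begin{aligned}H(b)={}&\frac{15-23b-b^2+(26-b)r}{12}+(b+1)\log b+(b-1)\log r\\&+I(b>4)\Big\{\frac{(b+26)d}{12}-(b+1)\log\frac{b+d}{b-d}\Big\}.\end{aligned}\tag{5}$$

**Theorem 2.2** *The variable $V$ has an even density, equal to $3H(2v^2)/(\pi^2|v|)$ for $v^2\ge1/2$. Under the published tuning, the limit in Theorem* 2.1(i) *is therefore*
$$p_*=P(V^2>4/3)=\frac3{\pi^2}\int_{8/3}^\infty\frac{H(b)}b\,db\approx0.061.\tag{6}$$
*For $\rho\ge2$, with $\mathrm{Cat}_j=\binom{2j}{j}/(j+1)$,*
$$P(V^2>\rho)=\frac3{\pi^2}\sum_{j=1}^\infty\frac{\{2-(-1)^j\}\,\mathrm{Cat}_j}{j^2(j+1)(j+2)}\,(2\rho)^{-j}.\tag{7}$$

We now fix the location. For an irrational $\tau$ with continued fraction $[0;a_1,a_2,\dots]$, put $x_j=[a_{j+1};a_{j+2},\dots]$, $y_j=[0;a_j,\dots,a_1]$ and
$$F(\tau)=\limsup_{j\to\infty}f(x_j,y_j),\qquad f(x,y)=\frac{(2+x-y)^2}{4(x+y)}.\tag{8}$$
This is an analogue of the classical Lagrange constant $\limsup(x_j+y_j)$.

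**Theorem 2.3** *Assume* (A1)–(A4) *with the published tuning, $k=1$ and a nonrandom $\tau_1=\tau$. Let $P_n$ denote probability at sample size $n$.*

(i) *For Lebesgue almost every $\tau$,*
$$\lim_{T\to\infty}\frac1{\log T}\sum_{n\le T}\frac{P_n(K_1=2)}n=p_*.$$

(ii) *If $\tau$ is rational, or is irrational with $F(\tau)<4/3$, then $P_n(K_1=1)\to1$.*

(iii) *If $\tau$ is irrational with $F(\tau)>4/3$, then $\limsup_nP_n(K_1=2)=1$. This is the case whenever $a_j\ge3$ infinitely often, and hence for almost every $\tau$.*

We make no claim about the boundary case $F(\tau)=4/3$.

## 3. Implementation

The statements in this section are under the conditions of Theorem 2.1.

The count can be repaired by merging adjacent reported knots, in the spirit of the deletion of neighbouring candidates in Qiu (1994) and Qiu and Yandell (1998). Take, for example, $\alpha_n=\exp\{-(\log n)^{2/3}\}$. By Theorem 2.1, the number of runs of consecutive reported knots then equals $k$ with probability tending to one. A lighter penalty such as $\lambda_n=2\log\log n$ removes the duplicate when $k=1$, but no penalty allowed by (A2) does so when $k\ge2$.

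Let $k=1$. By Lemma A2, with probability tending to one, $\hat t$ is the knot with the largest $\hat\delta_j$. The absolute increment $|\hat c|$ there is consistent for $|c_1|$. Hence, if $P(|V|>v_\beta)=\beta$, the interval
$$\hat t\pm v_\beta\,\frac{\hat\sigma_{\hat q}}{|\hat c|}\Big(\frac{\lambda_n}{n\hat q}\Big)^{1/2}$$
has limiting coverage $1-\beta$, averaged over the density of $\tau_1$. Numerically, $v_{0.05}\approx1.26$.

Under the published tuning, $\hat t$ has error of order $n^{-2/3}(\log n)^{1/2}$. The published location estimator is the midpoint $\hat t-1/(2\hat q)$, whose error is $-n^{-1/3}\{1/8+o_p(1)\}$. It is therefore better to report the knot itself.

Ma and Yang first rescale the design by its sample range. This does not affect the theorems; see the end of Section A.1.

## 4. Examples

### 4.1. *Random location*

The series (7) gives $\int_4^\infty H(b)b^{-1}db\approx0.1292$. The values of $bH(b)$ at $1/b=1/4,\ 5/16,\ 3/8$ are $0.5423,\ 0.5685,\ 0.5978$. Simpson's rule in $1/b$ gives $\int_{8/3}^4H(b)b^{-1}db\approx0.0711$, and hence the numerical value in (6). Halving or doubling the BIC penalty changes it to about $0.029$ or $0.13$, respectively.

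These numbers are limits. The proof neglects noise of order one against a threshold of order $(\log n)^{1/2}$, so we do not claim that they are accurate in small samples.

### 4.2. *Fixed location*

Formula (8) is easily evaluated at quadratic irrationals.

| $\tau$ | Period of $(a_j)$ | $F(\tau)$ | Double counting |
|---|---|---|---|
| $(\sqrt5-1)/2$ | $1$ | $9/(4\sqrt5)\approx1.006$ | vanishes |
| $\sqrt3-1$ | $1,2$ | $3\sqrt3/4\approx1.299$ | vanishes |
| $\sqrt2-1$ | $2$ | $\sqrt2\approx1.414$ | recurs |
| $(2+\sqrt2)/4$ | $1,4$ | $9/(4\sqrt2)\approx1.591$ | recurs |

The last row is the location used in the simulations of Ma and Yang, translated to $[0,1]$.

The null set in Theorem 2.3(ii) is uncountable. Let all $a_j\in\{1,2\}$, with at least two 1s between successive 2s. An infinite continued fraction with entries in $\{1,2\}$ is at least $(1+\sqrt3)/2$, and is below $2.634$ if it begins with $2,1,1$. So, for large $j$,

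* $a_j=2$ implies $x_j<1.725$ and $y_j>0.379$;
* $a_j=1$ implies $x_j<2.634$ and $y_j>0.577$.

Now $f$ decreases in $y$, and increases in $x$ when $x+3y>2$. Hence $F(\tau)\le\max\{f(1.725,0.379),f(2.634,0.577)\}<1.331$.

## References

Boysen, L., Kempe, A., Liebscher, V., Munk, A., and Wittich, O. (2009), 'Consistencies and Rates of Convergence of Jump-penalized Least Squares Estimators', *The Annals of Statistics*, 37, 157–183.

Einsiedler, M., and Ward, T. (2011), *Ergodic Theory with a View Towards Number Theory*, London: Springer.

Elkies, N.D., and McMullen, C.T. (2004), 'Gaps in $\sqrt n$ mod 1 and Ergodic Theory', *Duke Mathematical Journal*, 123, 95–139.

Grønneberg, S., Hermansen, G., and Hjort, N.L. (2026), 'Estimation, Inference and Model Selection for Jump Regression Models', arXiv:2602.21663.

Hall, P., and Raimondo, M. (1997), 'Approximating a Line Thrown at Random onto a Grid', *The Annals of Applied Probability*, 7, 648–665.

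Johnstone, I.M., and Raimondo, M. (2004), 'Periodic Boxcar Deconvolution and Diophantine Approximation', *The Annals of Statistics*, 32, 1781–1804.

Khinchin, A.Ya. (1964), *Continued Fractions*, Chicago: University of Chicago Press.

Ma, S., and Yang, L. (2011), 'A Jump-detecting Procedure Based on Spline Estimation', *Journal of Nonparametric Statistics*, 23, 67–81.

Marklof, J. (2023), 'Smallest Denominators', arXiv:2310.11251.

Marklof, J., and Strömbergsson, A. (2010), 'The Distribution of Free Path Lengths in the Periodic Lorentz Gas and Related Lattice Point Problems', *Annals of Mathematics*, 172, 1949–2033.

Müller, H.G. (1992), 'Change-points in Nonparametric Regression Analysis', *The Annals of Statistics*, 20, 737–761.

Pein, F., and Shah, R.D. (2021), 'Cross-validation for Change-point Regression: Pitfalls and Solutions', arXiv:2112.03220.

Qiu, P. (1994), 'Estimation of the Number of Jumps of the Jump Regression Functions', *Communications in Statistics – Theory and Methods*, 23, 2141–2155.

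Qiu, P., and Yandell, B. (1998), 'A Local Polynomial Jump Detection Algorithm in Nonparametric Regression', *Technometrics*, 40, 141–152.

Rudelson, M., and Vershynin, R. (2013), 'Hanson–Wright Inequality and Sub-Gaussian Concentration', *Electronic Communications in Probability*, 18, no. 82.

Wu, J.S., and Chu, C.K. (1993), 'Kernel-type Estimators of Jump Points and Values of a Regression Function', *The Annals of Statistics*, 21, 1545–1566.

Xia, Z., and Qiu, P. (2015), 'Jump Information Criterion for Statistical Inference in Estimating Discontinuous Curves', *Biometrika*, 102, 397–408.

## Appendix 1

### A.1. *Preliminaries*

The letters $c,C$ denote positive constants that may change between appearances, and $\|x\|$ is the distance from a real $x$ to the integers. Put $\theta_l(q)=\|q\tau_l\|$, $E_n=(n\lambda_n/q_n)^{1/2}$ and
$$W(q)=\lambda_n(q-q_n)+\frac n{\sigma^2q}\sum_{l=1}^kc_l^2\theta_l(q)\{1-\theta_l(q)\}.$$
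Assumption (A2) implies
$$n/q_n^2+(q_n\log n)^{1/2}=o(E_n),\qquad q_n+E_n=o(n/q_n).\tag{A.1}$$
The next two lemmas hold uniformly over compact sets of locations satisfying (A1). They therefore also hold for random locations.

**Lemma A1** *Under* (A1)–(A4), $\max_q|\hat\sigma_q^2-\sigma^2|=O_p(1/q_n)$ *and*
$$W(\hat q)\le\{1+o_p(1)\}\min_qW(q)+o_p(E_n).$$

*Proof* Let $\nu(J)$ count the design points in $J$. Consider the $O(q_n^2)$ intervals that are cells for some $q\in[q_n,q_n']$, or parts into which a $\tau_l$ cuts such a cell. By Bernstein's inequality, with probability tending to one, they all satisfy $|\nu(J)-n|J||\le C\{(n|J|\log n)^{1/2}+\log n\}$. Hence
$$\nu(J)=n|J|\{1+O(\log^{-2}n)\}+O(\log^3n).\tag{A.2}$$
We condition on such a design. All bounds below are uniform in $q$.

Let $\Pi_q$ be the hat matrix, and let $\mathbf m$ and $\boldsymbol\varepsilon$ have entries $m(X_i)$ and $\varepsilon_i$. Put $B_q=\mathbf m^{\rm T}(I-\Pi_q)\mathbf m$, and let $B_q^0$ be the same quantity for the step function $m-m_0$. If the cell containing $\tau_l$ has $\nu_l^-$ design points to the left of $\tau_l$ and $\nu_l^+$ to the right, then
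$$B_q^0=\sum_lc_l^2\frac{\nu_l^-\nu_l^+}{\nu_l^-+\nu_l^+}=\{1+o(1)\}\frac nq\sum_lc_l^2\theta_l(1-\theta_l)+O(\log^3n).$$
Since $m_0$ is Lipschitz, $|B_q^{1/2}-(B_q^0)^{1/2}|\le Cn^{1/2}/q_n$. By (A.1), $B_q-B_q^0=o(B_q^0+E_n)$.

The Hanson–Wright inequality (Rudelson and Vershynin 2013), applied to a projection of rank $q$, states that
$$P(|\boldsymbol\varepsilon^{\rm T}\Pi_q\boldsymbol\varepsilon-q|>t)\le2\exp\{-c\min(t^2/q,t)\}.$$
Together with the sub-Gaussian bound for linear forms and a union bound over $q$, it gives
$$\boldsymbol\varepsilon^{\rm T}\Pi_q\boldsymbol\varepsilon=q+O_p\{(q_n\log n)^{1/2}\},\qquad\boldsymbol\varepsilon^{\rm T}(I-\Pi_q)\mathbf m=O_p\{(B_q\log n)^{1/2}\}.$$
Write $\mathrm{RSS}_q/\sigma^2=S_n+D_q$, where $S_n=\sum_i\varepsilon_i^2=n+O_p(n^{1/2})$. Then
$$D_q=B_q^0/\sigma^2-q+o_p(B_q^0+E_n)=O_p(n/q_n),$$
which proves the first assertion. Expanding $\log(1+D_q/S_n)$ and $\log(1-q/n)$ yields
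$$n\,\mathrm{IC}(q)=n\log(\sigma^2S_n/n)+D_q+q+\lambda_nq+O_p(n/q_n^2).$$
Apart from a term not depending on $q$, this is $W(q)+o_p\{W(q)+E_n\}$. The second assertion follows. ■

Call the end of the selected cell containing $\tau_l$ that is closer to $\tau_l$ the *near knot*, and the other end the *far knot*.

**Lemma A2** *Assume* (A1)–(A4) *and put $G_l=|c_l|\sigma^{-1}\{n/(2\hat q)\}^{1/2}$. The statistics* (3) *at the near and far knots are, respectively,*
$$\{1+o_p(1)\}\{1-\theta_l(\hat q)\}G_l\qquad\text{and}\qquad\{1+o_p(1)\}\theta_l(\hat q)G_l+O_p(1).$$
*The maximum over all knots that are not ends of a jump cell is $O_p\{(\log n)^{1/2}\}$.*

*Proof* The step function contributes the increments $c_l\nu_l^+/(\nu_l^-+\nu_l^+)$ and $c_l\nu_l^-/(\nu_l^-+\nu_l^+)$ at the left and right ends. By (A.2) and Lemma A1, these give the leading terms. The function $m_0$ contributes $O_p\{(n/q_n^3)^{1/2}\}=O_p(1)$ to every statistic.

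For every $q$, the three cells involved lie within $2/q_n$ of $\tau_l$. Order the $O_p(n/q_n)$ design points in this neighbourhood and apply Kolmogorov's maximal inequality, conditionally on the design. The error sums over its subintervals are uniformly $O_p\{(n/q_n)^{1/2}\}$, so they contribute $O_p(1)$. The last assertion follows from a sub-Gaussian union bound over all $q$ and $j$. ■

Since $\zeta_N^2\sim2\gamma\log n$, every near knot is reported with probability tending to one.

Now let $k=1$, write $\tau=\tau_1$, and define
$$\mathcal L_n=\Big\{\Big(\frac{q-q_n}{R_n},\,R_n(q\tau-a)\Big):q,a\in\mathbb Z\Big\}.$$
This is a translate of $\Lambda_{R_n}(\tau)$, where $\Lambda_R(\tau)=\{(q/R,R(q\tau-a)):q,a\in\mathbb Z\}$. Call $u+|v|$ the *cost* of $(u,v)$, and let $M_n$ be the least cost in $\mathcal L_n\cap\{u\ge0\}$. Let $(\hat u,\hat v)$ be the point with $q=\hat q$ and $a=\hat q\hat t$.

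**Lemma A3** *Assume* (A1)–(A4) *with $k=1$. Along any sequence on which $M_n=O_p(1)$,*
$$\hat u+|\hat v|\le M_n+o_p(1),\tag{A.3}$$
*and the statistic at the far knot satisfies*
$$\hat\delta_{\rm far}/\zeta_N=\{1+o_p(1)\}\,|\hat v|\,\{\lambda_n/(4\gamma\log n)\}^{1/2}+o_p(1).\tag{A.4}$$

*Proof* When $a$ is the integer nearest to $q\tau$,
$$W(q)/(\lambda_nR_n)=u+|v|\{1-\theta_1(q)\}q_n/q.$$
The coefficient of $|v|$ lies in $[c,1]$, and $\lambda_nR_n=|c_1|E_n/\sigma$. Since $R_n=o(q_n)$, a point of bounded cost corresponds to a $q$ in the search range. Lemma A1 therefore shows that $\hat u$ and $\hat v$ are $O_p(1)$. Hence $\hat q/q_n\to1$ and $\theta_1(\hat q)\to0$ in probability, and Lemma A1 gives (A.3). Finally, $\theta_1(\hat q)G_1=|\hat v|\{\lambda_nq_n/(2\hat q)\}^{1/2}$, so Lemma A2 gives (A.4). ■

If the design is rescaled by its range, condition on its two extremes. The other $n-2$ points are then i.i.d. uniform, and each $\tau_l$ moves by $O_p(1/n)$. This changes $W(q)$ by $O_p(1)$ and $\theta_l(\hat q)G_l$ by $o_p(1)$, so the three lemmas remain valid as stated.

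### A.2. *Equidistribution*

We use two known facts.

1. If $\tau$ has a density, then $\Lambda_R(\tau)\to_d\Lambda$ as $R\to\infty$. This is the equidistribution of expanding horocycles (Marklof and Strömbergsson 2010, Section 5).
2. For almost every fixed $\tau$, if $\log R$ is uniform on $[0,L]$, then $\Lambda_R(\tau)\to_d\Lambda$ as $L\to\infty$.

The second is Birkhoff's theorem for the ergodic flow $\mathrm{diag}(1/R,R)$ (Einsiedler and Ward 2011). It passes from almost every lattice to almost every $\tau$ by Fubini's theorem, because applying an upper triangular matrix of determinant one to a lattice preserves the equidistribution of its forward orbit.

**Lemma A4** *Under* (A2), *$\mathcal L_n\to_d\mathcal L$ in each of the following cases.*

(a) *$\tau$ has a density and $n\to\infty$.*

(b) *The tuning is the published one, $\tau$ is fixed outside a null set, $n\le T$ is drawn with probability proportional to $1/n$, and $T\to\infty$.*

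*Proof* (a) The underlying lattices converge in law to $\Lambda$ and the tori $\mathbb R^2/\Lambda$ are compact, so the laws of $\mathcal L_n$ are tight. For fixed $s$, replace $\tau$ by $\tau+s/(R_nq_n)$. This changes its law by $o(1)$ in total variation, and transforms $\mathcal L_n$ by
$$(u,v)\mapsto(u,\ v+s+suR_n/q_n).$$
Every limit law is thus invariant under vertical translations. For almost every $\Lambda$, these form an irrational linear flow on $\mathbb R^2/\Lambda$, whose only invariant probability is uniform. Conditioning on $\Lambda$ identifies the limit.

(b) Up to $o(1)$ in total variation, $n=[(x/4)^3]$, where $\log x$ is uniform on $[\log4,\log(4T^{1/3})]$. Then $q_n=x+O(1)$ and $R_n\sim R(x)=Cx(\log x)^{-1/2}$. Hence $\mathcal L_n$ differs from
$$\mathcal L(x)=\Lambda_{R(x)}(\tau)-(x/R(x),0)$$
by an affine map tending to the identity. Since $d\log R(x)/d\log x\to1$, the second fact shows that the underlying lattices converge in law to $\Lambda$.

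The substitution $x\mapsto x+sR(x)$ changes the law of $x$ by $o(1)$ in total variation. It translates $\mathcal L(x)$ by $(-s,0)$, up to a linear map tending to the identity. Every limit law is thus invariant under horizontal translations, and we conclude as in (a). ■

### A.3. *Proofs of Theorems 2.1(i) and 2.3(i)*

Almost surely, $\mathcal L$ has no point with $u=0$ and no two points of equal cost. Indeed, a tie requires either a vector of slope $\pm1$ in $\Lambda$ or a translation in a countable union of lines. The point of least cost, and the positive gap to the next cost, are therefore almost surely continuous functions of $\mathcal L$.

By Lemma A4 and (A.3), $(\hat u,\hat v)$ is the point of least cost in $\mathcal L_n\cap\{u\ge0\}$ with probability tending to one, and it converges in law to $(U,V)$. The variable $V$ has no atoms (Section B.1), so (A.4) gives $P(K_1=2)\to P(V^2>4\gamma/\kappa)$. Case (a) of Lemma A4 gives the limit in Theorem 2.1(i), and case (b) gives Theorem 2.3(i).

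For $0<\kappa<\infty$ the limit is positive by (7). It is below one because, for every $\epsilon>0$, $\mathcal L$ has positive probability of containing a point with $u>0$ and cost below $\epsilon$. ■

### A.4. *Proof of Theorem 2.1(ii)*

By absolute continuity, it suffices to bound the Lebesgue measure of exceptional locations in $[0,1]^k$. Fix $M\ge1$ and put
$$T=\big[\min\{q_n'-q_n,\ (n/(\lambda_nq_n))^{k/(k+1)}\}\big],\qquad\eta=MT^{-1/k}.$$
Constants below do not depend on $M$. Let $\psi(x)=(1-\|x\|/\eta)_+$ and
$$Z=\sum_{q=q_n}^{q_n+T-1}\prod_{l=1}^k\psi(q\tau_l).$$
Under Lebesgue measure, $EZ=T\eta^k=M^k$ for large $n$. The Fourier coefficients of $\psi$ lie in $[0,\eta]$. So, with $g=\gcd(q,q')$,
$$\int_0^1\psi(qx)\psi(q'x)\,dx=\sum_j\hat\psi(jq/g)\hat\psi(jq'/g)\le\eta\,\frac gq\sum_{i=1}^{q/g}\psi(ig/q)\le\eta(\eta+g/q).$$
For $q\ne q'$ we have $g\le T$, and each $g$ occurs for at most $2T^2/g^2$ pairs. Using $(1+t)^k-1\le C(t+t^k)$, $T=O(q_n)$ and $k\ge2$, we obtain
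$$\frac{\operatorname{var}Z}{(EZ)^2}\le C\Big\{\frac1{T\eta^k}+\frac{\log T}{q_n\eta}+\frac{T^{k-1}}{(q_n\eta)^k}\Big\}\le CM^{-k}+o(1).$$

Thus $Z>0$ outside a set of measure $CM^{-k}+o(1)$. Both $\lambda_nT$ and $E_n$ are at most $T^{-1/k}n/q_n$. On $\{Z>0\}$ we therefore have $\min W\le C\eta n/q_n$. By Lemma A1, apart from an event of vanishing probability, $\hat q$ then belongs to
$$\mathcal Q_n=\{q\in[q_n,q_n']:\ q-q_n\le CMT,\ \max_l\theta_l(q)\le C\eta\}.$$
This set depends only on the locations, and its mean cardinality is at most $CM^{k+1}$.

Put $\omega_n=(q_n/n)^{1/2}\log n$. The locations for which some $q\in\mathcal Q_n$ has $\min_l\theta_l(q)\le\omega_n$ have measure at most
$$CMT\eta^{k-1}\omega_n\le CM^k(n/q_n)^{1/(k+1)-1/2}\log n\to0.$$
Off the exceptional events, Lemma A2 shows that every far statistic exceeds $c\log n-O_p(1)$, which is of larger order than $\zeta_N$. Let $n\to\infty$ and then $M\to\infty$. ■

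### A.5. *Proof of Theorem 2.1(iii)*

By Sections A.3 and A.4, with probability arbitrarily close to one, $\hat q$ lies in a set of bounded cardinality determined by the locations. It is therefore enough to bound the probability of a further report uniformly over nonrandom $q$.

Condition on a design satisfying (A.2). At a knot that is not an end of a jump cell, the increment divided by $(2\sigma^2q/n)^{1/2}$ equals $\sum_iw_i\varepsilon_i+O(1)$, where
$$\sum_iw_i^2=1+O(\log^{-2}n),\qquad\max_i|w_i|=O\{(q_n/n)^{1/2}\}.$$
Bernstein's inequality gives $P(|\sum_iw_i\varepsilon_i|>t)\le Ce^{-t^2/2}$ for $t=O\{(\log n)^{1/2}\}$. By Lemma A1, estimating $\sigma$ shifts the threshold by $o_p(1)$. The condition on $\alpha_n$ implies $\zeta_N-(2\log N)^{1/2}\to\infty$. The probability that any such knot is reported is thus at most $CN\exp\{-(\zeta_N-C)^2/2\}+o(1)\to0$. ■

## Appendix 2

### B.1. *Preliminaries*

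Integrating over the uniform translation shows that $(U,V)$ has a density. Its value at $(u,v)$, $u>0$, is the probability that $(u,v)$ has least cost in $\{\Lambda+(u,v)\}\cap([0,\infty)\times\mathbb R)$. By reflection, the density $g$ of $V$ is even. For $v>0$,
$$g(v)=\int_0^\infty P\{\text{no }(s,t)\in\Lambda\text{ has }s\ge-u,\ s+|v+t|<v\}\,du.\tag{B.1}$$

We use Siegel's formula in its conditional form; see Marklof and Strömbergsson (2010, Section 7). The primitive vectors of a Haar lattice of covolume $b$ have intensity $6/(\pi^2b)$. Given a primitive vector $e$, the lattice is $\mathbb Ze+\mathbb Zp$, where $p$ is uniform modulo $e$ on the line $\det(e,p)=b$.

**Lemma B1** *Let $v>0$ and $b=2v^2\ge1$. Then $g(v)=3J(b)/(\pi^2bv)$, where $J(b)=\int_0^1\int_0^{x+b}\ell(x,y)\,dy\,dx$ and*
$$\ell(x,y)=\begin{cases}\min\{x,\ b(1-x)/(x-y)\},&0<y<x,\\ x,&x<y<1,\\ \big\{b(1-x)/(y-x)-(b/y-x)_+\big\}_+,&y>1.\end{cases}$$

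*Proof* Apply the map $(s,t)\mapsto(p_1,p_2)=(-2vs,-v(s+t))$, of determinant $b$. The region in (B.1) becomes the part of the wedge $\{0<p_2<p_1+b\}$ with $p_1\le2uv$. Let $e=(x,y)$ be the leftmost lattice point in the wedge. Then $g(v)=E(x_+)/(2v)$. If $x>0$, then $e$ is primitive, since $e/j$ also lies in the wedge for every $j\ge2$.

A primitive vector $e$ in the wedge is leftmost exactly when the open triangle
$$\Delta=\{0<p_2<p_1+b,\ p_1<x\}$$
contains no lattice point. Let $\ell(x,y)$ be the measure of the set of $p_1$ modulo $x$ for which this holds, where $xp_2-yp_1=b$. The conditional probability that $\Delta$ is empty is $\ell/x$, so Siegel's formula gives
$$g(v)=\frac3{\pi^2bv}\int_0^\infty\!\int_0^{x+b}\ell(x,y)\,dy\,dx.$$

The lattice lies on the lines $\det(e,\cdot)=jb$, $j\in\mathbb Z$. No point with $j=0$ is in $\Delta$. Suppose that $ie+jp\in\Delta$ with $j\ge2$. By convexity, $\Delta$ contains $te+p$ for all $t\in[i/j,(i+j-1)/j]$, and this interval contains an integer. The case $j\le-2$ is the same. Only the lines $j=\pm1$ therefore need to be examined. Substituting $p_2=(b+yp_1)/x$ and using $y<x+b$, we find
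$$p\in\Delta\iff-b/y<p_1<x\ \text{ and }\ (y-x)p_1<b(x-1),$$
$$-p\in\Delta\iff-x<p_1<-b/y.$$
Up to finitely many points, these conditions exclude the following values of $p_1$.

* If $x>1$, they exclude all of $(0,x)$ when $y\le x$ and all of $(-x,0)$ when $y>x$. Thus $\ell=0$.
* If $y<x<1$, they exclude $b(1-x)/(x-y)<p_1<x$.
* If $x<y<1$, they exclude nothing.
* If $x<1<y$, they exclude $-\max(x,b/y)<p_1<-b(1-x)/(y-x)$.

Subtracting the excluded length from $x$ and taking the positive part proves the lemma. ■

### B.2. *Proof of Theorem 2.2*

Write $J=J_1+J_2+J_3$ according as $y<1$, $1<y<b$ or $y>b$. Recall that $r^2=b(1-r)$. Integrating first in $y$,
$$\begin{aligned}J_1&=\frac12-\int_r^1\Big\{x^2-b(1-x)-b(1-x)\log\frac{x^2}{b(1-x)}\Big\}dx\\&=\frac16+\frac{r^3}3-b\Big(\log r+\frac{3-2r-r^2}4\Big).\end{aligned}$$

For $1<y<b$, we have $\ell=x\,(1-b(y-1)/\{y(y-x)\})_+$. This is positive when $x<y-b(y-1)/y$, a bound that is less than one. Its integral in $x$ vanishes unless $y^2>b(y-1)$, and then equals
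$$\frac{y^2}2-\frac{b^2(y-1)^2}{2y^2}-b(y-1)\log\frac{y^2}{b(y-1)}=\Psi'(y),$$
where
$$\Psi(y)=\frac{y^3}6-\frac{b^2}2\Big(y-\frac1y\Big)+(b^2+b)\log y+\frac{b(y^2-6y)}4-\frac b2(y-1)^2\log\frac{y^2}{b(y-1)}.$$
For $b\le4$ it follows that
$$J_2=\Psi(b)-\Psi(1)=-\frac{b^3}{12}-\frac{3b^2}2+\frac{7b}4-\frac16+(b^2+b)\log b-\frac b2(b-1)^2\log\frac b{b-1}.$$
For $b>4$, the interval between $y_\pm=(b\pm d)/2$ is omitted. This adds
$$\Psi(y_-)-\Psi(y_+)=\frac{b(b+26)d}{12}-(b^2+b)\log\frac{b+d}{b-d}.$$

For $y>b$, the outer positive part in $\ell$ is inactive, and
$$\begin{aligned}J_3&=\int_0^1b(1-x)\log\frac b{b-x}\,dx-\frac12\int_b^{b+r}\Big(\frac by+b-y\Big)^2dy\\&=\frac b2\Big\{\frac32-b+(b-1)^2\log\frac b{b-1}\Big\}-\frac{r^3}6-\frac b2(1-3r)+b^2\log r.\end{aligned}$$
Adding the three parts and using $r^2=b(1-r)$ gives $J(b)=bH(b)$. This proves the density formula, and hence
$$P(V^2>\rho)=\frac3{\pi^2}\int_{2\rho}^\infty H(b)\frac{db}b,\qquad\rho\ge1/2.\tag{B.2}$$

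For $|z|\le1/4$, the Catalan generating function $\mathcal C(z)=\{1-(1-4z)^{1/2}\}/(2z)$ satisfies $2\log\mathcal C(z)=\sum_{j\ge1}\binom{2j}jz^j/j$. For $|b|\ge4$, put
$$G(b)=\frac{b(b+26)}{12}(1-4/b)^{1/2}+2(b+1)\log\mathcal C(1/b)-\frac{b^2}{12}-2b+\frac52.$$
For $b\ge4$ we have $y_-=\mathcal C(1/b)$ and $r=\mathcal C(-1/b)$, so (5) reads $H(b)=G(b)-G(-b)/2$. The expansion of $G$ contains only negative powers of $b$, and the coefficient of $b^{-j}$ is
$$\frac1j\binom{2j}j+\frac1{j+1}\binom{2j+2}{j+1}-\frac{\mathrm{Cat}_{j+1}+26\,\mathrm{Cat}_j}6=\frac{2\,\mathrm{Cat}_j}{j(j+1)(j+2)}.$$
Termwise integration in (B.2) gives (7). ■

## Appendix 3

### C.1. *Preliminaries*

We use standard properties of continued fractions (Khinchin 1964). Let $P_j/Q_j$ be the convergents of $\tau$ and put $e_j=Q_j\tau-P_j$. Then
$$e_{j-1}=-x_je_j,\qquad Q_{j-1}=y_jQ_j,\qquad Q_j|e_j|=1/(x_j+y_j).$$
If the $a_j$ are bounded, then $q\|q\tau\|\ge c$ for all $q\ge1$, and any $L$ consecutive multiples of $\tau$ are $C/L$-dense modulo one. In that case $M_n=O(1)$.

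The vectors $z_j=(Q_j/R,Re_j)$ and $z_{j-1}$ form a basis of $\Lambda_R(\tau)$. The absolute slopes $s_j=R^2|e_j|/Q_j$ decrease to zero in $j$. If $e_j>0$, then, dropping the index on $x_j,y_j,s_j$,
$$z_j=\frac{(s^{-1/2},\,s^{1/2})}{(x+y)^{1/2}},\qquad z_{j-1}=\frac{(ys^{-1/2},\,-xs^{1/2})}{(x+y)^{1/2}}.\tag{C.1}$$
For $e_j<0$ the second coordinates change sign, and the arguments below are simply reflected. When $s=1$, the coordinates of $z_j-z_{j-1}$ in (C.1) sum to $2f(x,y)^{1/2}$. Adding a vector $(A,B)$ to a point $(u,-w)$, $w\ge0$, lowers its cost by
$$\min(B-A,\ 2w-A-B).\tag{C.2}$$

Finally, writing $2+x-y=(x+y)+2(1-y)$ shows that $f(x,y)\ge\max\{x/4,\,2(1-y)\}$. If the $a_j$ are unbounded, then $F(\tau)=\infty$. If they are bounded and $a_j\ge3$ infinitely often, then $\liminf y_j<1/3$, so $F(\tau)>4/3$. This proves the last sentence of Theorem 2.3(iii).

### C.2. *Proof of Theorem 2.3(ii)*

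For rational $\tau$, some $q=q_n+O(1)$ with $q\ge q_n$ has $\|q\tau\|=0$. So $M_n\to0$, and Lemma A3 gives the result.

Now let $F(\tau)<4/3$, so that eventually $a_j\le2$. Choose $w_0>0$ with $\max\{F(\tau),5/4\}<w_0^2<4/3$. We claim that, for a small $\epsilon>0$, all large $R$ and either sign, $\Lambda_R(\tau)$ contains a vector $(A,\pm B)$ with
$$A>0,\qquad B\ge(1+\epsilon)A,\qquad A+B\le2w_0.\tag{C.3}$$

Consider the plus sign. Let $j$ be the first index with $e_j>0$ and $s_j\le1+\epsilon$; it tends to infinity with $R$. Put $z'=z_j-z_{j-1}$. Increasing $R$ increases the coordinate sum of any vector in the positive quadrant whose slope exceeds one.

If $z'$ has slope above $1+\epsilon$, take $(A,B)=z'$. Increasing $R$ until $s_j=1+\epsilon$ shows that $A+B\le2\{(1+\epsilon)f(x_j,y_j)\}^{1/2}$.

Otherwise $z'\ne z_{j-2}$, so $a_j=2$ and $z'=z_{j-2}+z_{j-1}$. Take $(A,B)=z_{j-2}$, whose slope exceeds $1+\epsilon$. Write $x=x_{j-1}\in(2,3)$ and $y=y_{j-1}<1$. The vector $z'$ has slope one when $s_{j-1}=s=(1+y)/(x-1)$. At that value, by the Cauchy–Schwarz inequality, the squared coordinate sum of $z_{j-2}$ is
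$$\frac{(ys^{-1/2}+xs^{1/2})^2}{x+y}\le\frac ys+xs<1+4.$$
Increasing $R$ until $z'$ has slope $1+\epsilon$ therefore shows that $A+B\le\{5(1+\epsilon)\}^{1/2}$. This proves (C.3).

Since $AB\ge c$ and $B\le2w_0$, the coordinate $A$ is bounded away from zero. Fix $w_1\in(w_0,2/\sqrt3)$. By (C.2) and (C.3), every point of $\mathcal L_n$ with $u\ge0$ and $|v|\ge w_1$ has cost at least $M_n+c$. So (A.3) gives $P(|\hat v|<w_1)\to1$. By (A.4), the far knot is reported with probability tending to zero. ■

### C.3. *Proof of Theorem 2.3(iii)*

*Bounded partial quotients.* Choose $0<w<w'$ with $4/3<w^2<w'^2<F(\tau)$, and let $j\to\infty$ through indices with $f(x_j,y_j)\ge w'^2$. By reflection, suppose $e_j>0$. Take $\epsilon>0$ so small that $(1-2\epsilon)^{1/2}w'>w$ and $(1-2\epsilon)\inf_ix_i>1$.

Since $R_n\sim Cn^{1/3}(\log n)^{-1/2}$, the sample sizes for which $s_j\in[1-2\epsilon,1-\epsilon]$ at $R=R_n$ include an interval $[n_j,(1+c)n_j]$. On it, $q_n$ takes a number of consecutive values of order $q_{n_j}$, whereas $R_n=o(q_{n_j})$. By the density property in Section C.1, we can choose $n$ in this interval so that $\mathcal L_n$ contains a point $(0,-w+o(1))$.

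Consider any other point with $u\ge0$ and cost at most $w+1$. It differs from this one by $(A,B)=iz_j-tz_{j-1}$, with integers $i,t$. Here $B$ is bounded, so $A\ge c$.

* If $t\le0$, then (C.1) gives $B\le s_jA$, so $B-A\le-\epsilon c$.
* If $t\ge1$, then $i\ge1$. Both $z_j$ and $-z_{j-1}$ have positive coordinate sums. So $A+B$ is at least the coordinate sum of $z_j-z_{j-1}$, which is at least $2(1-2\epsilon)^{1/2}w'>2w$.

By (C.2), every other point has cost at least $w+c$. Lemma A3 gives $\hat v\to_p-w$, and hence $P_n(K_1=2)\to1$ along the chosen sample sizes.

*Unbounded partial quotients.* Let $j\to\infty$ through indices with $a_{j+1}\to\infty$. Put $Q=Q_j$ and $D=1/|e_j|$, so that $D/Q\to\infty$. Since $Qq\tau=qP_j\pm q/D$,
$$\|q\tau\|\ge\|q/D\|/Q.\tag{C.4}$$
Write $\langle\cdot\rangle$ for the fractional part, and put $\phi(n)=R_n\langle q_n/D\rangle/Q$. Let $n_0$ be the least index from which on $R_n\ge8Q$. Let $n_1\ge n_0$ be the first index with $\langle q_{n_1}/D\rangle<1/D$, and let $n$ be the first later index with $\phi(n)\ge2$.

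The sequence $(q_i)$ eventually has increments at most one, so $q_n\le q_{n_0}+2D$. For $n_0\le i\le n$, either $q_i\le2q_{n_0}$, in which case $R_i=O(Q)$, or $q_i\le4D$. In both cases $R_i=o(D)$. Hence $\phi(n_1)=o(1)$ and
$$2\le\phi(n)\le\frac{R_n}{R_{n-1}}\phi(n-1)+\frac{R_n}{QD}\le2+o(1).$$
In particular, $\langle q_n/D\rangle\le1/4+o(1)$.

For $q_n\le q\le q_n+4R_n$, the integer part $[q/D]$ is therefore constant, and $\langle q_n/D\rangle\le\langle q/D\rangle<1/2$. By (C.4), every point of $\mathcal L_n$ with $0\le u\le4$ has $|v|\ge2$.

On the other hand, some $q\in[q_n,q_n+Q)$ solves $qP_j\pm[q/D]\equiv0\pmod Q$. For this $q$ we have $\|q\tau\|=\langle q/D\rangle/Q$, so
$$M_n\le1/8+\phi(n)+R_n/D<3.$$
By (A.3), with probability tending to one, $\hat u\le4$ and hence $|\hat v|\ge2$. Formula (A.4) gives $P_n(K_1=2)\to1$ along these sample sizes. ■
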